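\documentclass[oneside,reqno,english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{mathrsfs,amssymb,float}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{question}[thm]{Question}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\renewcommand{\theenumi}{\roman{enumi}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Hs}{\mathscr{H}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Feature selection via locally defined kernels]{Locally defined stationary kernels and the limits of optimal feature selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Jorgensen, Song and Tian select features for given training data by optimizing over a convex set of positive definite (p.d.) kernels, such as the set of all normalized stationary kernels. Regression on a domain $\Omega\subset\R^{d}$, however, needs positivity only on $\Omega$. We estimate the largest factor by which the optimum increases when a stationary kernel is required to be p.d.\ only on $\Omega$, or on a dilate $r\Omega$. On an interval nothing is gained, by Krein's theorem. We show that on every convex domain the gain is $e^{\Theta(d)}$. For dilates with $r\to\infty$ and $r=o(d/\log d)$, the largest gain among convex domains is $e^{(1+o(1))d/r}$, and simplices attain it. The smallest is $e^{\Theta(d/r^{2})}$, up to a factor $O(\log d)$, and cubes attain it. For unions of $m$ intervals on the line, the largest gain has order $m$. These results are quantitative forms of the non-extension theorem of Calder\'on--Pepinsky and Rudin.
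\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In kernel-based regression, the \emph{positive definite} (p.d.) kernel may itself be treated as a variable \cite{MP05,JST23}. The scheme of Jorgensen, Song and Tian \cite{JST23} starts from a measure $\mu$ and training data $\varphi\in L^{2}(\mu)$. It attaches to each kernel $K$ a feature $f^{\varphi,K}$ in the reproducing kernel Hilbert space (RKHS) of $K$, and maximizes the size of this feature over a convex set of kernels. Their last section treats the set $G_{1}$ of \emph{stationary kernels} $g(x-y)$, with $g$ the Fourier transform of a probability measure. They work on $\R$, and the definition is the same on $\R^{d}$.

By Bochner's theorem, $G_{1}$ contains every continuous normalized stationary kernel on the whole space. But if the data live on a domain $\Omega$, the scheme makes sense as soon as $g(x-y)$ is p.d.\ on $\Omega\times\Omega$. Our subject is how far the optimum over $G_{1}$ can be improved by admitting these kernels. Whether there are any new kernels is Krein's \emph{extension problem}. On an interval there are none \cite{Kre40}, and on a ball there are no new radial ones \cite{Rud70}. On a cube of dimension $d\geq2$ they exist \cite{CP52,Rud63}. For the general theory, see \cite{Sas94,JN15,JPT16}. These existence theorems do not measure how much is gained.

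Write $\kappa_{r}(\Omega)$ for the largest factor, over all training data on $\Omega$, by which the optimum increases when positivity is imposed only on the dilate $r\Omega$, $r\geq1$ (Definition \ref{def:gain}). We prove that, for every convex domain in dimension $d\geq2$,
\begin{equation}
\frac{e^{cd/r^{2}}}{1200\log d}\leq\kappa_{r}(\Omega)\leq\min\Big\{16,\frac{r}{r-1}\Big\}^{d},\qquad c=10^{-5}.\label{eq:main}
\end{equation}
Neither side can be improved by much. For the cube, $\kappa_{r}\leq e^{45d/r^{2}}$ (Theorem \ref{thm:cube}). For the simplex, the upper bound is sharp for large $r$, including the constant in the exponent (Theorem \ref{thm:simplex}). At $r=1$ the separation is nearly total. Every convex domain of large dimension carries $\pm1$-valued data for which one smooth, locally defined stationary kernel is optimal among \emph{all} normalized kernels, while every kernel in $G_{1}$ returns an exponentially small feature (Corollary \ref{cor:total}). In Section \ref{sec:line} we return to the line, where the number of intervals takes over the role of the dimension.

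The closest quantitative results that we know concern sums of squares. Upper bounds of order $d/r^{2}$ for the error of such relaxations on the cube and the torus are in \cite{LS23,BR23}, and Theorem \ref{thm:cube} uses their method. In Section \ref{sec:convex} we use a device of Grigoriev \cite{Gri01} and Schoenebeck \cite{Sch08}: a character defined only on short words gives a positive matrix. They work on the Boolean cube, with an expansion property of sparse systems. We replace expansion by a volume estimate, which is available on every convex domain. Random signs on a family of sets with small intersections, as in Section \ref{sec:simplex}, go back to counterexamples to von Neumann's inequality in several variables \cite{Var74,Dix76}. To our knowledge, the lower bound for all convex domains and the sharp exponent for simplices are new.

\section{Overview}\label{sec:overview}

A \emph{domain} is a nonempty bounded open subset of $\R^{d}$. We write $|U|$ for Lebesgue measure, $|x|_{p}$ for the $\ell^{p}$-norm, and $e_{1},\dots,e_{d}$ for the standard basis. Inner products are linear in the second variable.

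Let $\mu$ be a finite positive Borel measure on a domain $\Omega$, let $0\neq\varphi\in L^{2}(\mu)$, and let $\alpha>0$. If $K$ is a bounded continuous p.d.\ kernel on $\Omega$, the natural map $T_{K}:\Hs_{K}\to L^{2}(\mu)$ is bounded, and $A_{K}=T_{K}T_{K}^{*}$ is the integral operator with kernel $K$. The feature $f^{\varphi,K}=T_{K}^{*}(\alpha+A_{K})^{-1}\varphi$ minimizes
\begin{equation}
\|\varphi-T_{K}f\|_{L^{2}(\mu)}^{2}+\alpha\|f\|_{\Hs_{K}}^{2}.\label{eq:reg}
\end{equation}
The two selection criteria of \cite[Lemmas 3.1 and 4.3]{JST23} are
\begin{align*}
J(K)&=\|f^{\varphi,K}\|_{\Hs_{K}}^{2}=\langle\varphi,A_{K}(\alpha+A_{K})^{-2}\varphi\rangle,\\
E(K)&=\alpha\|f^{\varphi,K}\|_{\Hs_{K}}^{2}+\|T_{K}f^{\varphi,K}\|_{L^{2}(\mu)}^{2}=\langle\varphi,A_{K}(\alpha+A_{K})^{-1}\varphi\rangle.
\end{align*}
The minimum of (\ref{eq:reg}) is $\|\varphi\|^{2}-E(K)$, and we take $E$ as the main criterion.

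\begin{defn}
For a domain $U$, or for $U=\R^{d}$, let $G_{1}(U)$ be the convex set of kernels $K_{g}(x,y)=g(x-y)$ which are p.d.\ on $U\times U$, where $g:U-U\to\mathbb{C}$ is continuous and $g(0)=1$. Put $G_{1}=G_{1}(\R^{d})$.
\end{defn}

Such functions satisfy $|g|\leq1$, and their class does not change when $U$ is translated. If $\Omega$ is convex, $0\in\overline{\Omega}$ and $r\geq1$, restriction gives maps
\[
G_{1}\longrightarrow G_{1}(r\Omega)\longrightarrow G_{1}(\Omega).
\]

\begin{question}
~
\begin{enumerate}
\item How much better can the best kernel in $G_{1}(\Omega)$ be than the best in $G_{1}$?
\item How large must $r$ be for the advantage of $G_{1}(r\Omega)$ to disappear?
\end{enumerate}
\end{question}

\begin{defn}\label{def:gain}
For domains $\Omega\subset U$, the \emph{gain} is
\begin{equation}
\kappa(\Omega,U)=\sup_{\mu,\varphi,\alpha}\ \frac{\sup\{E(K):K\in G_{1}(U)\}}{\sup\{E(K):K\in G_{1}\}},\label{eq:gain}
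\end{equation}
with $\mu$ on $\Omega$ as above. Put $\kappa(\Omega)=\kappa(\Omega,\Omega)$. For convex $\Omega$, translated so that $0\in\overline{\Omega}$, put $\kappa_{r}(\Omega)=\kappa(\Omega,r\Omega)$.
\end{defn}

The denominator is positive because the Fourier transform of $\varphi\,d\mu$ is not identically zero. The gain is at least $1$ and is invariant under invertible affine maps.

We write $K\ll K'$ on a set if $K'-K$ is p.d.\ there. For a finitely supported measure $\nu=\sum c_{j}\delta_{x_{j}}$, put
\[
\|\nu\|_{g}^{2}=\sum_{i,j}\overline{c_{i}}c_{j}\,g(x_{i}-x_{j}),\qquad\widehat{\nu}(\xi)=\sum_{j}c_{j}e^{\ii\xi\cdot x_{j}}.
\]
If $K_{h}\in G_{1}$, then $h=\widehat{\rho}$ for a probability measure $\rho$, and
\begin{equation}
\|\nu\|_{h}^{2}=\int|\widehat{\nu}(-\xi)|^{2}\,d\rho(\xi)\leq\|\widehat{\nu}\|_{\infty}^{2}.\label{eq:boch}
\end{equation}
The same holds for all finite complex measures, with integrals in place of sums.

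\begin{lem}\label{lem:red}
Let $\Omega\subset U$ be domains.
\begin{enumerate}
\item If for each $K\in G_{1}(U)$ there is $K'\in G_{1}$ with $K\ll MK'$ on $\Omega$, then $\kappa(\Omega,U)\leq M$.
\item If $K_{g}\in G_{1}(U)$ and $\nu\neq0$ is finitely supported in $\Omega$, then
\[
\kappa(\Omega,U)\geq\|\nu\|_{g}^{2}\big/\|\widehat{\nu}\|_{\infty}^{2}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
(i) We have $M\geq1$ and $A_{K}\leq MA_{K'}$. Since $A(\alpha+A)^{-1}=I-\alpha(\alpha+A)^{-1}$, and inversion reverses the order of positive invertible operators,
\[
E(K)\leq\langle\varphi,MA_{K'}(\alpha+MA_{K'})^{-1}\varphi\rangle\leq ME(K').
\]

(ii) Let $\mu$ be normalized Lebesgue measure on $\Omega$. Define $\varphi$ by $\varphi\,d\mu=(\nu*\theta)\,dx$, where $\theta$ is a continuous probability density supported near $0$. For $K'\in G_{1}$, (\ref{eq:boch}) gives $\alpha E(K')\leq\langle\varphi,A_{K'}\varphi\rangle\leq\|\widehat{\nu}\|_{\infty}^{2}$. Since $\|A_{K_{g}}\|\leq1$, we also have $(1+\alpha)E(K_{g})\geq\langle\varphi,A_{K_{g}}\varphi\rangle$. The last quantity tends to $\|\nu\|_{g}^{2}$ as the support of $\theta$ shrinks. Hence
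\[
\kappa(\Omega,U)\geq\frac{\alpha}{1+\alpha}\,\frac{\|\nu\|_{g}^{2}}{\|\widehat{\nu}\|_{\infty}^{2}}\qquad\text{for every }\alpha>0.\qedhere
\]
\end{proof}

\begin{rem}
All our bounds on the gain come from this lemma. The lower bounds therefore persist, up to the factor $\alpha/(1+\alpha)$, when $\alpha$ is fixed and $\mu$ is normalized Lebesgue measure. By the same proof they hold for $J$, with that factor squared. The upper bounds are asserted only for $E$. They also apply to the approximation of a conditional mean embedding from $\Hs_{K}\otimes\Hs_{L}$, as in \cite[Section 5]{JST23}, where $A_{K}$ is replaced by $A_{K}\otimes I$.
\end{rem}

\section{Domination by globally defined kernels}\label{sec:upper}

A locally defined kernel need not extend, but we shall see that a multiple of a kernel in $G_{1}$ dominates it. The first lemma is the averaging argument of transference theory \cite{CW77}, stated for kernels. The second passes from a small set to a larger one.

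For real $b\in L^{2}(\R^{d})$ with $\|b\|_{2}=1$, put $\tau_{b}(x)=\int b(z+x)b(z)\,dz$.

\begin{lem}\label{lem:taper}
Let $U$ be a domain and $K_{g}\in G_{1}(U)$.
\begin{enumerate}
\item Suppose $b$ vanishes outside $U$, and let $h=g\tau_{b}$, extended by zero outside $U-U$. Then $K_{h}\in G_{1}$.
\item Let $V,B$ be domains with $V+B\subset U$, and take $b=|U|^{-1/2}\chi_{U}$. Then $K_{g}\ll(|U|/|B|)K_{h}$ on $V$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $\Phi(z)=b(z)K_{g}(\cdot,z)$ for $z\in U$, and $\Phi(z)=0$ otherwise. Then $\Phi$ is a unit vector in $L^{2}(\R^{d},\Hs_{K_{g}})$, and
\[
h(x-y)=\int\langle\Phi(z+x),\Phi(z+y)\rangle\,dz,\qquad x,y\in\R^{d}.
\]
Translation is strongly continuous, so (i) follows. For (ii), let $\nu=\sum c_{j}\delta_{x_{j}}$ be supported in $V$. If $z\in B$, all the points $z+x_{j}$ lie in $U$. Hence
\[
\|\nu\|_{h}^{2}\geq\int_{B}\Big\|\sum_{j}c_{j}\Phi(z+x_{j})\Big\|^{2}dz=\frac{|B|}{|U|}\,\|\nu\|_{g}^{2}.\qedhere
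\]
\end{proof}

\begin{lem}\label{lem:glue}
Let $V\subset\Omega$ be domains, $K_{g}\in G_{1}(\Omega)$ and $K_{h}\in G_{1}$. If $K_{g}\ll MK_{h}$ on $V$, then there is $K'\in G_{1}$ with
\[
K_{g}\ll M\,\frac{|\Omega-V|}{|V|}\,K'\quad\text{on }\Omega.
\]
\end{lem}

\begin{proof}
Put $\tau(x)=|V\cap(V+x)|/|V|$. This is a continuous p.d.\ function, so $K'=K_{h\tau}\in G_{1}$. Let $\nu$ be finitely supported in $\Omega$, and let $\nu_{z}$ be its restriction to $V+z$. Then $\nu=|V|^{-1}\int_{\Omega-V}\nu_{z}\,dz$. Both quadratic forms depend only on differences of points, so $\|\nu_{z}\|_{g}^{2}\leq M\|\nu_{z}\|_{h}^{2}$. By the triangle and Cauchy--Schwarz inequalities,
\[
\|\nu\|_{g}^{2}\leq\frac{|\Omega-V|}{|V|^{2}}\int\|\nu_{z}\|_{g}^{2}\,dz\leq\frac{M|\Omega-V|}{|V|^{2}}\int\|\nu_{z}\|_{h}^{2}\,dz.
\]
The set of $z$ with $x,y\in V+z$ has measure $|V|\tau(x-y)$. The last integral is therefore $|V|\,\|\nu\|_{h\tau}^{2}$.
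\end{proof}

We shall twice use the Rogers--Shephard inequality \cite{RS57}: for a convex domain,
\begin{equation}
|\Omega-\Omega|\leq\binom{2d}{d}|\Omega|\leq4^{d}|\Omega|.\label{eq:RS}
\end{equation}

\begin{thm}\label{thm:upper}
Let $\Omega\subset\R^{d}$ be a convex domain. Then $\kappa_{r}(\Omega)\leq16^{d}$ for $r\geq1$, and
\[
\kappa_{r}(\Omega)\leq\Big(\frac{r}{r-1}\Big)^{d}\quad\text{for }r>1.
\]
\end{thm}

\begin{proof}
Assume $0\in\Omega$. For $r>1$, apply Lemma \ref{lem:taper}(ii) with $U=r\Omega$, $V=\Omega$ and $B=(r-1)\Omega$, and then Lemma \ref{lem:red}(i).

For the first bound it suffices to take $r=1$. Lemma \ref{lem:taper}(ii), with $U=\Omega$ and $V=B=\frac12\Omega$, gives domination on $V$ with $M=2^{d}$. By (\ref{eq:RS}), $|\Omega-V|/|V|\leq8^{d}$. Now apply Lemmas \ref{lem:glue} and \ref{lem:red}(i).
\end{proof}

For the cube, a smoother choice of $b$ does better. As in \cite{LS23,BR23}, we divide by $\tau_{b}$ one variable at a time.

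\begin{thm}\label{thm:cube}
If $\Omega=(0,1)^{d}$, then $\kappa_{r}(\Omega)\leq e^{45d/r^{2}}$ for all $r\geq1$.
\end{thm}

\begin{proof}
For $r\leq4$ this follows from Theorem \ref{thm:upper}, since $16\log16<45$. Let $r>4$ and $\theta=\pi^{2}/r^{2}<1$. Put $b_{1}(s)=\sqrt{2/r}\sin(\pi s/r)$ on $(0,r)$ and $b_{1}=0$ elsewhere, and let $\tau=\tau_{b_{1}}$. Then $\tau$ is even, $\tau(0)=1$, and $|\tau''|\leq\|b_{1}'\|_{2}^{2}=\theta$. On $[-1,1]$ we thus have $1-\theta/2\leq\tau\leq1$ and $|\tau'|\leq\theta$. There $u=1/\tau$ satisfies $1\leq u\leq1+\theta$ and $|u'|\leq4\theta$.

Since $u$ is real and even, its $2$-periodic extension is Lipschitz, and $u(s)=\sum c_{n}e^{\ii\pi ns}$ with real $c_{n}$. By Cauchy--Schwarz and Parseval,
\[
\sum_{n}|c_{n}|\leq1+\theta+4\theta\Big(\sum_{n\neq0}(\pi n)^{-2}\Big)^{1/2}\leq1+4\theta\leq e^{40/r^{2}}.
\]

Let $K_{g}\in G_{1}(r\Omega)$. By Lemma \ref{lem:taper}(i), $h(x)=g(x)\prod_{l}\tau(x_{l})$ defines a kernel in $G_{1}$. On $\Omega-\Omega$,
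\[
g(x)=\sum_{n\in\Z^{d}}c_{n_{1}}\cdots c_{n_{d}}\,e^{\ii\pi n\cdot x}h(x).
\]
Each $e^{\ii\pi n\cdot x}h(x)$ defines a kernel in $G_{1}$. Replacing the coefficients by their absolute values gives $K_{g}\ll MK'$ on $\Omega$, with $K'\in G_{1}$ and $M\leq e^{40d/r^{2}}$. Apply Lemma \ref{lem:red}(i).
\end{proof}

\section{Feature selection on an arbitrary convex domain}\label{sec:convex}

For the lower bound in (\ref{eq:main}) we need many points of $\Omega$ with two properties. Their additive relations should be invisible inside $r\Omega$, so that any choice of signs behaves locally like a character. They should also lie on a common lattice, so that few choices of signs correlate with a true character.

We begin with three tools. The first allows us to ignore continuity.

\begin{lem}\label{lem:smooth}
Let $U$ be a domain, and let $\gamma:\R^{d}\to\R$ have finite support, with $\gamma(0)=1$. Suppose $\gamma(x-y)$ is p.d.\ on a neighborhood $U'$ of $\overline{U}$. Then there is a real $g\in C_{c}^{\infty}(\R^{d})$ such that $K_{g}\in G_{1}(U)$ and $g=\gamma$ on the support of $\gamma$.
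\end{lem}

\begin{proof}
Take a real $b\in C_{c}^{\infty}$ with $\|b\|_{2}=1$, and put $g(x)=\sum_{s}\gamma(s)\tau_{b}(x-s)$. If $b$ is supported close enough to $0$, then $g=\gamma$ on the support of $\gamma$, and $U+\operatorname{supp}b\subset U'$. Given $\nu=\sum c_{j}\delta_{x_{j}}$ supported in $U$, the function $F=\nu*b$ vanishes outside $U'$, and
\[
\|\nu\|_{g}^{2}=\sum_{s}\gamma(s)I(s),\qquad I(s)=\int\overline{F(v+s)}F(v)\,dv.
\]
The group $\Gamma$ generated by the support of $\gamma$ is isomorphic to some $\Z^{m}$. For finite $Q\subset\Gamma$, the hypothesis gives
\[
0\leq\int\sum_{q,q'\in Q}\gamma(q-q')\overline{F(v+q)}F(v+q')\,dv=\sum_{s}\#\big(Q\cap(Q+s)\big)\gamma(s)I(s).
\]
Divide by $\#Q$ and let $Q$ run through growing cubes in $\Z^{m}$. This gives $\|\nu\|_{g}^{2}\geq0$.
\end{proof}

The second tool is a form of the Kahane--Salem--Zygmund inequality \cite[Chapter 6]{Kah85}.

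\begin{lem}\label{lem:signs}
Let $y_{1},\dots,y_{m}\in\R^{d}$, and let $n\geq1$ be an integer. Suppose $p_{j}=\sum_{l}a_{jl}y_{l}$, with $a_{j}\in\Z^{m}$ and $|a_{j}|_{1}\leq n$, for $1\leq j\leq N$. Then there are signs $\eps_{j}=\pm1$ such that $\nu=\sum\eps_{j}\delta_{p_{j}}$ satisfies
\[
\|\widehat{\nu}\|_{\infty}^{2}\leq16Nm\log(35n).
\]
\end{lem}

\begin{proof}
It suffices to bound $P(\theta)=\sum\eps_{j}e^{\ii a_{j}\cdot\theta}$ on $(\R/2\pi\Z)^{m}$. Bernstein's inequality, applied along a line, gives $|P(\theta)-P(\theta')|\leq n|\theta-\theta'|_{\infty}\|P\|_{\infty}$. Since $\pi/7<1/2$, $\|P\|_{\infty}$ is at most twice the maximum of $|P|$ on the regular grid with $(7n)^{m}$ points. For independent random signs, Hoeffding's inequality for the real and imaginary parts gives $\mathbb{P}(|P(\theta)|\geq u)\leq4e^{-u^{2}/(4N)}$. With $u^{2}=4Nm\log(35n)$, these probabilities sum over the grid to at most $4\cdot5^{-m}<1$.
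\end{proof}

The third is a case of an inequality of Bobkov and Chistyakov \cite{BC14}. We include its short derivation.

\begin{lem}\label{lem:dens}
Let $X_{1},\dots,X_{N}$ be independent and uniformly distributed on a domain $V\subset\R^{d}$, and let $0\neq a\in\R^{N}$. Then the density of $\sum a_{j}X_{j}$ is at most $e^{d/2}|a|_{2}^{-d}|V|^{-1}$.
\end{lem}

\begin{proof}
Discard the indices with $a_{j}=0$. Let $f_{j}$ be the density of $a_{j}X_{j}$, and put $\theta_{j}=a_{j}^{2}/|a|_{2}^{2}$ and $1/q_{j}=1-\theta_{j}$. Since $\sum\theta_{j}=1$, the sharp Young inequality \cite{Bec75,BL76} states that
\[
\|f_{1}*\cdots*f_{N}\|_{\infty}\leq\prod_{j}\Big(\frac{\theta_{j}^{\theta_{j}}}{(1-\theta_{j})^{1-\theta_{j}}}\Big)^{d/2}\|f_{j}\|_{q_{j}}.
\]
Now use $(1-\theta)^{-(1-\theta)}\leq e^{\theta}$ and $\|f_{j}\|_{q_{j}}=(|a_{j}|^{d}|V|)^{-\theta_{j}}$.
\end{proof}

\begin{thm}\label{thm:free}
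Let $\Omega\subset\R^{d}$ be a convex domain, $r\geq1$ and $k=\lceil10^{4}r^{2}\rceil$. Assume $d\geq4k$, and put $N=\lfloor ke^{d/(2k)}/6\rfloor$. There are distinct points $p_{1},\dots,p_{N}\in\Omega$ with the following properties.
\begin{enumerate}
\item For every $\eps\in\{\pm1\}^{N}$ there is a real $g\in C_{c}^{\infty}(\R^{d})$ with $K_{g}\in G_{1}(r\Omega)$ and $g(p_{i}-p_{j})=\eps_{i}\eps_{j}$ for all $i,j$.
\item For some $\eps\in\{\pm1\}^{N}$, the measure $\nu=\sum\eps_{j}\delta_{p_{j}}$ satisfies $\|\widehat{\nu}\|_{\infty}^{2}\leq80Nd\log d$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\|\cdot\|$ be the norm with open unit ball $D=\Omega-\Omega$. The assertion is affinely invariant. By Auerbach's lemma, we may assume $|x|_{\infty}\leq\|x\|\leq|x|_{1}$. We may also place the centroid of $\Omega$ at $0$. Then $-\Omega\subset d\,\Omega$ (see \cite[Section 2.3]{Sch14}), so $\Omega\subset D\subset(d+1)\Omega$.

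\emph{Step 1: random points.} Let $X_{1},\dots,X_{N}$ be independent and uniform on $\frac12\Omega$. By Lemma \ref{lem:dens} and (\ref{eq:RS}), for $a\neq0$ and $s>0$,
\[
\mathbb{P}\Big(\Big\|\sum a_{j}X_{j}\Big\|\leq s\Big)\leq\Big(\frac{8\sqrt{e}\,s}{|a|_{2}}\Big)^{d}\leq\Big(\frac{14s}{|a|_{2}}\Big)^{d}.
\]
Apply this to $a\in\Z^{N}$, for which $|a|_{2}^{2}\geq|a|_{1}$. Take $s=1/100$ if $0<|a|_{1}\leq k$, and $s=r+1/100$ if $k<|a|_{1}\leq2k$. In both cases the probability is at most $7^{-d}$. Since $d\geq4k$,
\[
\frac{N+k}{k}\leq\Big(\frac16+e^{-2}\Big)e^{d/(2k)}\leq e^{d/(2k)-1}.
\]
The number of $a\in\Z^{N}$ with $|a|_{1}\leq2k$ is therefore at most
\[
\binom{2N+2k}{2k}\leq\Big(\frac{e(N+k)}{k}\Big)^{2k}\leq e^{d}<7^{d}.
\]
Fix an outcome in which none of these events occurs.

\emph{Step 2: rounding.} Choose $p_{j}\in d^{-3}\Z^{d}$ with $|p_{j}-X_{j}|_{\infty}\leq d^{-3}/2$. Then $\|p_{j}-X_{j}\|\leq1/(2d^{2})<1/(2d+2)$, so $p_{j}\in\frac12\Omega+\frac12\Omega=\Omega$. If $|a|_{1}\leq2k$, rounding changes $\sum a_{j}X_{j}$ by at most $k/d^{2}<1/100$ in norm. Writing $p(a)=\sum a_{j}p_{j}$, we get
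\begin{align}
p(a)&\neq0&&\text{if }0<|a|_{1}\leq2k,\label{eq:F1}\\
\|p(a)\|&>r&&\text{if }k<|a|_{1}\leq2k.\label{eq:F2}
\end{align}
In particular, the $p_{j}$ are distinct. Since $|p_{j}|_{\infty}<1$, Lemma \ref{lem:signs} applies with $y_{l}=d^{-3}e_{l}$, $m=d$ and $n=d^{4}$. As $35d^{4}\leq d^{5}$, this proves (ii).

\emph{Step 3: the kernel.} Fix any signs $\eps$. Let $S=\{p(a):a\in\Z^{N},\ |a|_{1}\leq k\}$, and define
\[
\gamma(p(a))=\prod_{j}\eps_{j}^{a_{j}}\quad\text{for }|a|_{1}\leq k,\qquad\gamma=0\quad\text{outside }S.
\]
By (\ref{eq:F1}), $\gamma$ is well defined. It is even, $\gamma(0)=1$, and $\gamma(p_{i}-p_{j})=\eps_{i}\eps_{j}$.

Let $R>r$ be the least of the finitely many norms in (\ref{eq:F2}). Choose a neighborhood $U'$ of $r\overline{\Omega}$ of diameter less than $R$ in the norm $\|\cdot\|$. For $x,y\in U'$, write $x\sim y$ if $x-y\in S$. Suppose $x,y,z\in U'$ satisfy $x-y=p(a)$ and $y-z=p(a')$, with $|a|_{1},|a'|_{1}\leq k$. Then
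\[
|a+a'|_{1}\leq2k,\qquad\|p(a+a')\|=\|x-z\|<R.
\]
By the choice of $R$, this forces $|a+a'|_{1}\leq k$. Hence $x\sim z$, and $\gamma(x-z)=\gamma(x-y)\gamma(y-z)$.

Thus $\sim$ is an equivalence relation on $U'$. The kernel $\gamma(x-y)$ vanishes between different classes, and on the class of $x_{0}$ it equals $\gamma(x-x_{0})\gamma(y-x_{0})$. So it is p.d.\ on $U'$, and Lemma \ref{lem:smooth} gives (i).
\end{proof}

\begin{cor}\label{cor:lower}
Let $d\geq2$, $r\geq1$ and $c=10^{-5}$. Every convex domain $\Omega\subset\R^{d}$ satisfies
\[
\kappa_{r}(\Omega)\geq\frac{e^{cd/r^{2}}}{1200\log d}.
\]
\end{cor}

\begin{proof}
With $k$ as above, $cd/r^{2}\leq d/(4k)$. If $d<4k$, the stated bound is less than $1$. Otherwise take $\nu$ from Theorem \ref{thm:free}(ii), and $g$ from (i) for the same signs. Then $\|\nu\|_{g}^{2}=N^{2}$. Use $N\geq ke^{d/(2k)}/7$, and $e^{x}\geq2x$ with $x=d/(4k)$, to obtain
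\begin{equation}
\frac{\|\nu\|_{g}^{2}}{\|\widehat{\nu}\|_{\infty}^{2}}\geq\frac{N}{80d\log d}\geq\frac{e^{d/(4k)}}{1200\log d}.\label{eq:ratio}
\end{equation}
Apply Lemma \ref{lem:red}(ii).
\end{proof}

\begin{cor}\label{cor:total}
There is an absolute constant $d_{0}$ with the following property. For every convex domain $\Omega\subset\R^{d}$, $d\geq d_{0}$, there are a probability measure $\mu$ on $\Omega$, data $\varphi$ with values $\pm1$, and a real $g\in C_{c}^{\infty}(\R^{d})$ with $K_{g}\in G_{1}(\Omega)$, such that for all $\alpha>0$ and all $K_{h}\in G_{1}$:
\begin{enumerate}
\item $E(K_{g})=(1+\alpha)^{-1}$ and $J(K_{g})=(1+\alpha)^{-2}$. No p.d.\ kernel with $K(x,x)\equiv1$ has a larger value of $E$.
\item $E(K_{h})\leq e^{-cd}/\alpha$ and $J(K_{h})\leq e^{-cd}/\alpha^{2}$.
\item $\sup_{\Omega-\Omega}|g-h|\geq1-e^{-cd}$.
\end{enumerate}
\end{cor}

\begin{proof}
Take $r=1$ in the preceding proof. Let $\mu$ be uniform on $\{p_{j}\}$, and put $\varphi(p_{j})=\eps_{j}$. Then $A_{K_{g}}\varphi=\varphi$, while $\|A_{K}\|\leq1$ for every p.d.\ kernel with unit diagonal. This gives (i). By (\ref{eq:boch}) and (\ref{eq:ratio}), for large $d$,
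\[
\langle\varphi,A_{K_{h}}\varphi\rangle=N^{-2}\|\nu\|_{h}^{2}\leq1200(\log d)\,e^{-d/40000}\leq e^{-cd}.
\]
This gives (ii). It also shows that the average of $\eps_{i}\eps_{j}(g-h)(p_{i}-p_{j})$ over all $i,j$ is at least $1-e^{-cd}$, which gives (iii).
\end{proof}

\begin{rem}
The distance in (iii) is asymptotically the largest possible. For any $K_{g}\in G_{1}(\Omega)$, Lemma \ref{lem:taper}(i) with $b\geq0$ gives $K_{h}\in G_{1}$ with $|g-h|=|g|(1-\tau_{b})\leq1$.
\end{rem}

\begin{rem}
Theorem \ref{thm:free} also limits certificates by sums of squares. With $\nu$ as in (ii), suppose that $M-|\widehat{\nu}|^{2}$ is a finite sum $\sum|\widehat{\nu_{l}}|^{2}$, where each $\nu_{l}$ is finitely supported in $r\Omega$. Comparing Fourier coefficients gives $M-\|\nu\|_{g}^{2}=\sum\|\nu_{l}\|_{g}^{2}\geq0$, so $M\geq N^{2}$. Such certificates thus give nothing beyond the triangle inequality. Yet $\|\widehat{\nu}\|_{\infty}=o(N)$ when $r=o(\sqrt{d/\log\log d})$. For the cube, the $p_{j}$ may be taken on a grid parallel to the axes. So the factor $\sqrt{d}$ in the degree required by \cite[Theorem 1]{BR23} is necessary, up to $\sqrt{\log\log d}$.
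\end{rem}

\section{The extremal convex domains}\label{sec:simplex}

We now show that the bound $(r/(r-1))^{d}$ has the right exponent for large $r$. This bound is the ratio of the volumes of $r\Omega$ and $(r-1)\Omega$. To attain it, one should find about that many points $p_{i}\in\Omega$ whose translates $p_{i}+(r-1)\Omega$ overlap very little. For a simplex, this resembles coding for a channel with additive exponential noise. Our choice of coordinates is suggested by the optimal input for that channel \cite{Ver96}. Positivity, however, requires control of the overlap at every point of the simplex, and we prove this directly.

Throughout this section,
\begin{equation}
d\to\infty,\qquad r=r(d)\to\infty,\qquad r\log d=o(d).\label{eq:regime}
\end{equation}
Put $\Sigma=\{x\in[0,\infty)^{d}:|x|_{1}\leq d\}$, and
\[
t=\lfloor d/r\rfloor-2,\qquad s_{j}=\frac1j+\frac1{j+1}+\dots+\frac1t\quad(1\leq j\leq t).
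\]
Then $t\sim d/r$, $t=o(d)$, $\log d=o(t)$, and $\sum_{j}s_{j}=t$.

\begin{lem}\label{lem:code}
For large $d$, there are $N=e^{(1-o(1))t}$ vectors
\begin{equation}
p_{i}=\sum_{j=1}^{t}s_{j}e_{w_{ij}},\qquad w_{ij}\in\{1,\dots,d\},\quad1\leq i\leq N,\label{eq:code}
\end{equation}
with the following properties.
\begin{enumerate}
\item The $N(N-1)$ differences $p_{i}-p_{i'}$, $i\neq i'$, are nonzero and distinct.
\item For each $x\in\Sigma$, there are at most $d$ indices $i$ such that $x-p_{i}+p_{i'}\in\Sigma$ for some $i'\neq i$.
\end{enumerate}
\end{lem}

\begin{proof}
Put
\[
\ell=\Big\lceil\frac{4t}{\log r}\Big\rceil,\qquad n=t-\ell,\qquad\beta=\binom{t}{\ell}^{2}\frac{n!}{n^{n}},\qquad N=\lfloor1/\beta\rfloor.
\]
Since $\ell=o(t)$, Stirling's formula gives $N=e^{(1-o(1))t}$. Also $N\leq e^{t}$, because $n!\geq(n/e)^{n}$. Choose all the $w_{ij}$ independently and uniformly.

Say that $x\in\Sigma$ \emph{covers} $i$ if $x_{w_{ij}}\geq s_{j}$ for at least $n$ values of $j$. Fix $x$, and let $F(s)$ be the fraction of its coordinates which are at least $s$. The function $F$ is nonincreasing, and $s_{j}-s_{j+1}=1/j$, where $s_{t+1}=0$. Hence
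\[
\sum_{j=1}^{t}\frac{F(s_{j})}{j}\leq\int_{0}^{\infty}F(s)\,ds=\frac{|x|_{1}}{d}\leq1.
\]
For $I\subset\{1,\dots,t\}$ with $n$ elements, the arithmetic-geometric mean inequality now gives
\[
\prod_{j\in I}F(s_{j})\leq n^{-n}\prod_{j\in I}j\leq n^{-n}\,\frac{t!}{\ell!}=\binom{t}{\ell}\frac{n!}{n^{n}}.
\]
Summing over $I$, we see that $x$ covers a given $i$ with probability at most $\beta$.

These events are independent for different $i$. So $x$ covers $d$ or more indices with probability at most $(N\beta)^{d}/d!\leq1/d!$. The covered indices depend on $x$ only through the position of each coordinate among $s_{1},\dots,s_{t}$, which leaves at most $(t+1)^{d}$ cases. Since $(t+1)^{d}/d!\leq(e(t+1)/d)^{d}\to0$, with probability tending to $1$,
\begin{equation}
\text{every }x\in\Sigma\text{ covers at most }d\text{ indices}.\label{eq:cover}
\end{equation}

Let $S_{i}=\{w_{i1},\dots,w_{it}\}$ be the support of $p_{i}$. With probability tending to $1$, we also have
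\begin{equation}
\#\{j:w_{ij}\in S_{i'}\}\leq\ell\quad\text{for all }i\neq i'.\label{eq:overlap}
\end{equation}
Indeed, the probability of failure is at most
\[
N^{2}\binom{t}{\ell}\Big(\frac td\Big)^{\ell}\leq e^{2t}\,2^{t}\,r^{-\ell}\leq(2e^{-2})^{t}.
\]
Take $d$ so large that $2\ell<t$, and fix an outcome satisfying (\ref{eq:cover}) and (\ref{eq:overlap}).

The $p_{i}$ are distinct by (\ref{eq:overlap}). Suppose $p_{i}-p_{i'}=p_{m}-p_{m'}$ with $i\neq i'$. Then $S_{i}\subset S_{i'}\cup S_{m}$. If $m\neq i$, (\ref{eq:overlap}) would give $t\leq2\ell$. So $m=i$, and then $m'=i'$. This proves (i).

Finally, suppose $x$ and $x-p_{i}+p_{i'}$ lie in $\Sigma$, with $i'\neq i$. Then $x\geq p_{i}$ in every coordinate outside $S_{i'}$. By (\ref{eq:overlap}), $x$ covers $i$. Thus (ii) follows from (\ref{eq:cover}).
\end{proof}

\begin{thm}\label{thm:simplex}
Let $\Delta_{d}$ be an open simplex in $\R^{d}$. Under (\ref{eq:regime}),
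\[
\log\kappa_{r}(\Delta_{d})\sim\sup_{\Omega}\log\kappa_{r}(\Omega)\sim\frac dr,
\]
where the supremum is over all convex domains in $\R^{d}$.
\end{thm}

\begin{proof}
Theorem \ref{thm:upper} bounds the supremum by $d\log\frac{r}{r-1}\sim d/r$. It remains to bound $\kappa_{r}(\Delta_{d})$ from below.

Take the vectors of Lemma \ref{lem:code}. Apply Lemma \ref{lem:signs} with the $dt$ generators $s_{j}e_{l}$. This gives signs for which $\nu=\sum\eps_{i}\delta_{p_{i}}$ satisfies
\begin{equation}
\|\widehat{\nu}\|_{\infty}^{2}\leq16Ndt\log(35t).\label{eq:flat}
\end{equation}
By Lemma \ref{lem:code}(i), we may define
\[
\gamma(0)=1,\qquad\gamma(p_{i}-p_{i'})=\frac{\eps_{i}\eps_{i'}}{d}\quad(i\neq i'),\qquad\gamma=0\quad\text{elsewhere}.
\]

We claim that $\gamma(x-y)$ is p.d.\ on $\Sigma$. Let $u:\R^{d}\to\mathbb{C}$ have finite support contained in $\Sigma$. Let $Z$ be the set of $z\in\R^{d}$ such that $z+p_{i}\in\Sigma$ for at least two indices $i$. Then
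\begin{equation}
\sum_{x,y}\overline{u(x)}u(y)\gamma(x-y)=\sum_{x}|u(x)|^{2}+\frac1d\sum_{z\in Z}\sum_{i\neq i'}\eps_{i}\eps_{i'}\overline{u(z+p_{i})}u(z+p_{i'}),\label{eq:form}
\end{equation}
where only finitely many terms are nonzero. The inner sum equals
\[
\Big|\sum_{i}\eps_{i}u(z+p_{i})\Big|^{2}-\sum_{i}|u(z+p_{i})|^{2}.
\]
By Lemma \ref{lem:code}(ii),
\[
\sum_{z\in Z}\sum_{i}|u(z+p_{i})|^{2}=\sum_{x\in\Sigma}|u(x)|^{2}\,\#\{i:x-p_{i}\in Z\}\leq d\sum_{x}|u(x)|^{2}.
\]
Hence (\ref{eq:form}) is nonnegative, as claimed.

By affine invariance, take $\Delta_{d}=\{x\in(0,\infty)^{d}:|x|_{1}<t+1\}$. Since $r(t+1)<d$, a neighborhood of $r\overline{\Delta_{d}}$ lies in a translate of $\Sigma$. Lemma \ref{lem:smooth} gives $K_{g}\in G_{1}(r\Delta_{d})$ with
\[
\|\nu\|_{g}^{2}=N+\frac{N(N-1)}{d}\geq\frac{N^{2}}{d}.
\]
Since $|p_{i}|_{1}=t$, translation by $\frac1{2d}(1,\dots,1)$ moves the support of $\nu$ into $\Delta_{d}$. It changes neither $\|\nu\|_{g}$ nor $\|\widehat{\nu}\|_{\infty}$. By (\ref{eq:flat}) and Lemma \ref{lem:red}(ii),
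\[
\kappa_{r}(\Delta_{d})\geq\frac{N}{16d^{2}t\log(35t)}=e^{(1-o(1))d/r}.\qedhere
\]
\end{proof}

\section{Stationary kernels on the line}\label{sec:line}

We return to $d=1$, the setting of \cite[Section 6]{JST23}. Krein's theorem \cite{Kre40} states that, for a bounded open interval $V$, every kernel in $G_{1}(V)$ is the restriction of a kernel in $G_{1}$. Hence $\kappa(V)=1$. Extension can fail for disconnected sets; see \cite[Example 7.1]{JN15}. The next theorem determines the order of the resulting gain.

\begin{thm}\label{thm:line}
Let $\kappa^{(m)}$ be the supremum of $\kappa(\Omega)$ over all unions $\Omega$ of at most $m$ bounded open intervals. Then, as $m\to\infty$,
\[
\Big(\frac18-o(1)\Big)m\leq\kappa^{(m)}\leq2m.
\]
\end{thm}

\begin{proof}
Let $V$ be a longest one of the intervals. Then $|\Omega-V|\leq2m|V|$. By Krein's theorem, Lemma \ref{lem:glue} applies with $M=1$, and Lemma \ref{lem:red}(i) gives the upper bound.

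For the lower bound we use a Sidon set of Ruzsa \cite{Ruz93}. Let $q$ be an odd prime and $n=q(q-1)$. Identify $\Z/n\Z$ with $\mathbb{F}_{q}\times\mathbb{F}_{q}^{*}$, and put $S=\{(x,x):x\in\mathbb{F}_{q}^{*}\}$. The difference of $(x,x)$ and $(y,y)$ is $(x-y,x/y)$, which determines $x$ and $y$ when $x\neq y$. Define $f(x,x)=e^{2\pi\ii x^{2}/q}$ on $S$, and $f=0$ elsewhere. The Fourier coefficients of $f$ are the sums
\[
\sum_{x\neq0}\chi(x)e^{2\pi\ii(x^{2}+ax)/q},
\]
where $a\in\mathbb{F}_{q}$ and $\chi$ is a multiplicative character. They have modulus at most $2\sqrt{q}$, by Weil's bound \cite{Wei48} for nontrivial $\chi$, and by the Gauss sum for trivial $\chi$. Regarded as a periodic function on $\Z$, $f$ therefore has the form
\[
f(j)=\frac1n\sum_{l=0}^{n-1}c_{l}e^{2\pi\ii jl/n},\qquad|c_{l}|\leq2\sqrt{q}.
\]

Let $P=\{j\in\Z:|j|<n,\ f(j)\neq0\}$ and $\Omega=P+(-\frac18,\frac18)$. This is a union of at most $2(q-1)$ intervals. By the property of differences in $S$, the product $f(j)\overline{f(j')}$ depends only on $j-j'$ for $j,j'\in P$. So
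\[
g(j-j'+s)=f(j)\overline{f(j')},\qquad j,j'\in P,\quad|s|<\tfrac14,
\]
defines a continuous function on $\Omega-\Omega$ with $g(0)=1$. The kernel $K_{g}$ is p.d.\ of rank one, so it belongs to $G_{1}(\Omega)$.

Put $w(j)=\max\{1-|j|/n,0\}$ and $\nu=\sum_{j\in P}w(j)f(j)\delta_{j}$. The weights $w$ sum to $1$ over each residue class modulo $n$, so $\|\nu\|_{g}^{2}=(q-1)^{2}$. With the Fej\'er kernel $F_{n}(\xi)=\sum_{j}w(j)e^{\ii j\xi}\geq0$,
\[
|\widehat{\nu}(\xi)|\leq\frac{2\sqrt{q}}{n}\sum_{l=0}^{n-1}F_{n}\Big(\xi+\frac{2\pi l}{n}\Big)=2\sqrt{q}.
\]
By Lemma \ref{lem:red}(ii), $\kappa(\Omega)\geq(q-1)^{2}/(4q)$. Take for $q$ the largest prime not exceeding $m/2$. Then $q\sim m/2$, by the prime number theorem.
\end{proof}

\begin{rem}
Table \ref{tab:sum} collects the results. We have not optimized the numerical constants in (\ref{eq:main}). Three questions are left open: the exact exponential rate for a fixed $r$, the dependence on $r$ for the Euclidean ball, and whether the factor $\log d$ in Corollary \ref{cor:lower} can be removed.
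\end{rem}

\renewcommand{\arraystretch}{1.5}
\begin{table}[H]
\begin{tabular}{|l|c|c|}
\hline
Domain & Lower bound & Upper bound\\
\hline
One interval & $1$ & $1$\\
\hline
$m$ intervals, worst case & $(\frac18-o(1))m$ & $2m$\\
\hline
Every convex domain & $e^{cd/r^{2}}/(1200\log d)$ & $\min\{16,\frac{r}{r-1}\}^{d}$\\
\hline
Cube & $e^{cd/r^{2}}/(1200\log d)$ & $e^{45d/r^{2}}$\\
\hline
Simplex, under (\ref{eq:regime}) & $e^{(1-o(1))d/r}$ & $e^{(1+o(1))d/r}$\\
\hline
\end{tabular}
\caption{\label{tab:sum}The gain over $G_{1}$. The first two rows give $\kappa$, and the others give $\kappa_{r}$ for $d\geq2$.}
\end{table}
\renewcommand{\arraystretch}{1}

\begin{thebibliography}{JPT16}

\bibitem[BC14]{BC14} S.~G. Bobkov and G.~P. Chistyakov, \emph{Bounds on the maximum of the density for sums of independent random variables}, J. Math. Sci. (N.Y.) \textbf{199} (2014), 100--106.

\bibitem[Bec75]{Bec75} W.~Beckner, \emph{Inequalities in Fourier analysis}, Ann. of Math. (2) \textbf{102} (1975), 159--182.

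\bibitem[BL76]{BL76} H.~J. Brascamp and E.~H. Lieb, \emph{Best constants in Young's inequality, its converse, and its generalization to more than three functions}, Adv. Math. \textbf{20} (1976), 151--173.

\bibitem[BR23]{BR23} F.~Bach and A.~Rudi, \emph{Exponential convergence of sum-of-squares hierarchies for trigonometric polynomials}, SIAM J. Optim. \textbf{33} (2023); arXiv:2211.04889.

\bibitem[CP52]{CP52} A.~Calder\'on and R.~Pepinsky, \emph{On the phases of Fourier coefficients for positive real periodic functions}, Computing Methods and the Phase Problem in X-Ray Crystal Analysis, Pennsylvania State College, 1952, pp.~339--348.

\bibitem[CW77]{CW77} R.~R. Coifman and G.~Weiss, \emph{Transference methods in analysis}, CBMS Regional Conference Series in Mathematics, vol.~31, Amer. Math. Soc., 1977.

\bibitem[Dix76]{Dix76} P.~G. Dixon, \emph{The von Neumann inequality for polynomials of degree greater than two}, J. London Math. Soc. (2) \textbf{14} (1976), 369--375.

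\bibitem[Gri01]{Gri01} D.~Grigoriev, \emph{Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity}, Theoret. Comput. Sci. \textbf{259} (2001), 613--622.

\bibitem[JN15]{JN15} P.~E.~T. Jorgensen and R.~Niedzialomski, \emph{Extension of positive definite functions}, J. Math. Anal. Appl. \textbf{422} (2015), 712--740; arXiv:1212.3047.

\bibitem[JPT16]{JPT16} P.~Jorgensen, S.~Pedersen, and F.~Tian, \emph{Extensions of positive definite functions}, Lecture Notes in Mathematics, vol.~2160, Springer, 2016.

\bibitem[JST23]{JST23} P.~E.~T. Jorgensen, M.-S. Song, and J.~Tian, \emph{Conditional mean embeddings and optimal feature selection via positive definite kernels}, arXiv:2305.08100 (2023).

\bibitem[Kah85]{Kah85} J.-P. Kahane, \emph{Some random series of functions}, second ed., Cambridge University Press, 1985.

\bibitem[Kre40]{Kre40} M.~Krein, \emph{Sur le probl\`eme du prolongement des fonctions hermitiennes positives et continues}, C. R. (Doklady) Acad. Sci. URSS \textbf{26} (1940), 17--22.

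\bibitem[LS23]{LS23} M.~Laurent and L.~Slot, \emph{An effective version of Schm\"udgen's Positivstellensatz for the hypercube}, Optim. Lett. \textbf{17} (2023), 515--530.

\bibitem[MP05]{MP05} C.~A. Micchelli and M.~Pontil, \emph{Learning the kernel function via regularization}, J. Mach. Learn. Res. \textbf{6} (2005), 1099--1125.

\bibitem[RS57]{RS57} C.~A. Rogers and G.~C. Shephard, \emph{The difference body of a convex body}, Arch. Math. \textbf{8} (1957), 220--233.

\bibitem[Rud63]{Rud63} W.~Rudin, \emph{The extension problem for positive-definite functions}, Illinois J. Math. \textbf{7} (1963), 532--539.

\bibitem[Rud70]{Rud70} W.~Rudin, \emph{An extension theorem for positive-definite functions}, Duke Math. J. \textbf{37} (1970), 49--53.

\bibitem[Ruz93]{Ruz93} I.~Z. Ruzsa, \emph{Solving a linear equation in a set of integers I}, Acta Arith. \textbf{65} (1993), 259--282.

\bibitem[Sas94]{Sas94} Z.~Sasv\'ari, \emph{Positive definite and definitizable functions}, Akademie Verlag, 1994.

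\bibitem[Sch08]{Sch08} G.~Schoenebeck, \emph{Linear level Lasserre lower bounds for certain $k$-CSPs}, Proc. 49th IEEE Symposium on Foundations of Computer Science, 2008, pp.~593--602.

\bibitem[Sch14]{Sch14} R.~Schneider, \emph{Convex bodies: the Brunn--Minkowski theory}, second ed., Cambridge University Press, 2014.

\bibitem[Var74]{Var74} N.~Th. Varopoulos, \emph{On an inequality of von Neumann and an application of the metric theory of tensor products to operators theory}, J. Funct. Anal. \textbf{16} (1974), 83--100.

\bibitem[Ver96]{Ver96} S.~Verd\'u, \emph{The exponential distribution in information theory}, Probl. Inf. Transm. \textbf{32} (1996), 86--95.

\bibitem[Wei48]{Wei48} A.~Weil, \emph{On some exponential sums}, Proc. Nat. Acad. Sci. U.S.A. \textbf{34} (1948), 204--207.

\end{thebibliography}

\end{document}
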